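# A Tight Depth–Padding Law for Type-Checking Field Access with Noise-Tolerant Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Zhou, Zhang and Du bound the depth of a transformer for type analysis by $O(\log L+D+H)$, for programs of length $L$, nesting depth $D$ and inference depth $H$. Pointer doubling suggests that $H$ could be replaced by $\log H$. We show that struct field access prevents this.

Our lower bound needs no complexity conjecture. It holds for $H\le c\log L/\log\log L$ and for encoders of polylogarithmic head count and dimension that either use unique hard attention or tolerate inverse-polylogarithmic error in their attention averages. Without padding, such an encoder needs $H$ layers, and with fewer it does little better than guessing.

We also determine what padding buys in this setting. With $L^\alpha$ positions, for fixed $1\le\alpha<2$, the optimal depth for checking chains of field accesses is
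$$\frac{H}{\lfloor 1/(2-\alpha)\rfloor}+O(\log H).$$
The upper bound is randomized, allows arbitrary position-wise maps, and needs an extra polylogarithmic factor of padding at the breakpoints $\alpha=3/2,5/3,\dots$. With $L^2$ positions, $\log_2H+O(1)$ layers suffice. The lower bound does not cover encoders that depend on exact averages.

## 1 Introduction

A transformer reads all of a program at once but has only a few layers in which to process it. Zhai et al. (2024) study how much of a compiler fits into these layers. For their language **Mini-Husky**, they perform type analysis by simulating type inference round by round, so the depth grows linearly with the number $H$ of rounds.

This looks wasteful. A chain of copies `let y = x; let z = y;` is a chain of pointers, and transformers follow $H$ pointers in $O(\log H)$ layers (Sanford et al., 2024). However, Mini-Husky also has statements `let y = x.f;`. Zhai et al. specify their typing rule but omit struct fields from their implementation. Each such statement applies a map from types to types, so doubling would have to compose whole maps, separately for each function in the program.

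We show that noise-tolerant encoders with few heads cannot avoid this cost. In the range $H\le c\log L/\log\log L$, their best speed is a staircase in the number of positions:

| Positions $L^\alpha$ | Field accesses per layer |
|---|---|
| $1\le\alpha<3/2$ | 1 |
| $3/2<\alpha<5/3$ | 2 |
| $2-\frac1s<\alpha<2-\frac1{s+1}$ | $s$ |
| $\alpha=2$ | pointer doubling becomes possible |

**Technical Challenges and Our Technique.** There are two obstacles.

- **The task is shallow once polynomial overhead is allowed.** Quadratic padding brings the depth down to $O(\log H)$, and one attention layer already has $L^2$ connections. The proof must count positions rather than wires.
- **Attention also learns from what it does not select.** A head selects a position only when all higher-scoring candidates are absent. Their absence could depend on a long stretch of the chain, even if each candidate depends on a short one.

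We plant a random chain in a random program and track which of its links each position depends on. For the second obstacle, we compare two chains handled by the same head. The chain with the lower winner must remove the other's winner. Repeating this comparison shows that the winner is tied to so many field names that there are too few positions to serve all chains.

**Contributions.**

- **A linear depth lower bound.** Under the noise, head and range conditions above, $\lfloor H/s\rfloor$ layers are necessary when $\alpha<2-1/(s+1)$, even on average (Theorem 1).
- **A matching construction.** With $\tilde O(L^{2-1/s})$ positions, a randomized hard-attention encoder checks field-access chains in $H/s+\log_2H+O_s(1)$ layers (Theorem 2).

## 2 Related Work

**Depth of Transformers.** Liu et al. (2023) simulate a fixed automaton in logarithmic depth. Our structs form a large automaton that is part of the input and is run on many words. Sanford et al. (2024) solve $k$-hop induction in $O(\log k)$ layers and give a conditional $\Omega(\log k)$ bound.

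Chen et al. (2024) prove an unconditional one-layer-per-step bound for a composition task on decoders, up to depth about $\log\log L$. Their proof uses the causal mask, and encoders solve their task in depth logarithmic in the number of steps. Yao et al. (2025) prove a linear bound for multi-hop questions, assuming query-independent attention. Ravfogel et al. (2026) bound the capacity needed when the relations are stored in the weights. We allow unmasked attention with arbitrary input-dependent scores.

**Padding.** London and Kanade (2025) separate padded from unpadded constant-precision transformers. Svete et al. (2026) characterize polynomially padded transformers by circuit classes. We determine the depth of one explicit task as a function of the padding exponent.

**Borrowed Techniques.** Tracking the relevant parts of a planted structure is the method of Rossman (2008), developed by Amano (2010) and Li et al. (2017). Lemma 2 is a variant of their estimate. Lemma 1 combines the normal form of Hao et al. (2022) with standard Gumbel-max sampling. The upper bound uses a split into frequent and rare items, as in Alon et al. (1997). The main new ingredients are the hard programs and the argument of Appendix D.

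## 3 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[N]=[1,N]$. Logarithms are binary, and $L\ge4$.

**Encoder-Only Transformer.** An encoder has $M\ge L$ positions, $t$ layers and $h$ heads per layer. Its input is a program of at most $L$ tokens, followed by blanks. The initial vector at position $i$ is an arbitrary function of $i$ and its token. Each layer replaces it by an arbitrary function of $i$, the old vector and the head outputs at $i$. Precision is unrestricted.

**Attention.** A head gives each pair $(i,j)$ a real score, an arbitrary function of the two positions and their vectors. It gives each $j$ a value in $\mathbb R^d$, an arbitrary function of $j$ and its vector. Its output at $i$ is a weighted mean of the values. The weights may be:

- *unique hard*: all weight on the leftmost maximizer of the score;
- *average hard*: uniform on the maximizers, as in Zhai et al.;
- *softmax*.

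**Definition 1 (Noise Tolerance).** The *spread* of an output coordinate is its largest minus its smallest value over the positions of positive weight. In a *$\delta$-run*, every coordinate of every head output may be altered by at most $\delta$ times its spread. An answer is *$\delta$-correct* if it is correct in every $\delta$-run.

A head that selects one position has spread zero. For encoders built from such heads, $\delta$-correctness is ordinary correctness.

## 4 The Target Language: Field Access in Mini-Husky

A *projection program of depth $H$* consists of struct declarations and functions of the following form, with $1\le k\le H$:

```
struct A { f: B, g: C }

fn check(x0: T) {
    let x1 = x0.f1;
    let x2 = x1.f2;
    ...                 // k field accesses in total
    let r: R = xk;
}
```

Types are single identifiers. Struct names are distinct, as are the field names within a struct. The task is to output a *verdict* at a fixed token of each function's last statement, saying whether that function is well typed. These programs have AST depth $O(1)$. Counting one round per unannotated `let`, as Zhai et al. do, their inference depth is at most $H$.

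**Hard Programs.** Fix an integer $s\ge1$. Let $\mathbb F$ be a finite field whose size $F>H$ is a power of two, and identify $1,\dots,H$ with distinct elements of it. Put $N=F^s$. A *query* is a polynomial $q$ over $\mathbb F$ of degree at most $s$. There are $Q=F^{s+1}$ queries. Any $s+1$ values of a uniform query are independent and uniform, and they determine it.

A *table* $X$ assigns an element of $[N]$ to every *cell*. Level $0$ has one cell for each query. Level $k\in[H]$ has the cells $(k,y,f)$ with $y\in[N]$ and $f\in\mathbb F$. The table defines a program:

- For each $k\in[H]$ and $y\in[N]$, the struct $S_{k-1,y}$ has, for each $f\in\mathbb F$, a field $f$ of type $S_{k,X(k,y,f)}$. Here $S_{H,y}$ stands for `i32` if $y$ is even and `f32` otherwise.
- For each query $q$, one function takes a parameter of type $S_{0,X(q)}$, accesses the fields $q(1),\dots,q(H)$, and expects `i32`.

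The length is $\Theta(HF^{s+1})$. Let $\mathcal D_{L,H,s}$ be the distribution given by a uniform table, with $F$ as large as possible subject to length at most $L$.

Only the type annotations vary, and each token depends on at most one cell. The AST and the symbol table could therefore be wired into the embedding. The only possible errors are mismatches in last statements, so type analysis in the sense of Zhai et al. yields the verdicts.

## 5 Limits of Transformers as Efficient Type Checkers

### 5.1 Type Analysis

**Theorem 1.** *Fix an integer $s\ge1$ and a real $1\le\alpha<2-\frac1{s+1}$. There are $C,c>0$ with the following property. Let $0<\delta\le1$, and let an encoder have $M\le L^\alpha$ positions and satisfy*
$$\big(h\,\delta^{-1}\log(dL)\big)^{CH}\le L.$$
*If it has fewer than $\lfloor H/s\rfloor$ layers, then its expected fraction of $\delta$-correct verdicts on $\mathcal D_{L,H,s}$ is at most $\frac12+L^{-c}$.*

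Take $s=1$, with $h,d,1/\delta$ polylogarithmic. Then unpadded type analysis with field access needs $\min\{H,\Omega(\log L/\log\log L)\}$ layers, even for $D=O(1)$. At $H=\Theta(\log L)$, such encoders can improve the depth bound of Zhai et al. by at most a factor $O(\log\log L)$.

Some restriction on the heads is necessary. With $\lceil L^{1/t}\rceil$ heads and enough dimension, $t$ layers copy the whole program to every position.

*Proof Sketch.* A position can be dedicated to each path of $s$ fields, since there are about $NF^s$ of them. There are too few positions for the $NF^{s+1}$ paths of $s+1$ fields, or for the $NQ$ pairs of a type and a function. Hence a position can depend on more than $s$ links of a typical chain only by following it from the start. We show that one layer extends such a stretch by at most $s$ links. Appendices A–E give the full proof.

### 5.2 Proof Vehicle: Critical Sets

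A *change* $u\leftarrow y$ sets cell $u$ to $y$. For a set $D$ of changes at distinct cells, $X^D$ denotes the changed table.

**Definition 2 (Critical Set).** Let $\psi$ be a function on tables. The set $D$ is *critical* for $\psi$ at $X$ if the map $E\mapsto\psi(X^E)$, defined on subsets $E\subseteq D$, depends on every element of $D$.

At a typical table, each hidden state has only about $N^r$ critical sets of size $r$. All our counting rests on this bound.

## 6 Comparisons between Padded and Unpadded Transformers

**Theorem 2.** *Projection programs of depth $H$ and length at most $L$ can be checked by unique-hard-attention encoders, in the model of Section 3, with $O(\log L)$ heads, vectors of $O(\log^2L)$ bits, and any of the following:*

1. *$L$ positions and $H+O(1)$ layers;*
2. *for fixed $s\ge2$, $O(L^{2-1/s}\log^{s-1}L)$ positions and $H/s+\log H+O(1)$ layers;*
3. *$L^2$ positions and $\log H+O(1)$ layers.*

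*In (2), the constants depend on $s$ and the encoder is random. For each program, all its verdicts are correct with probability at least $1-1/L$.*

*Proof Sketch.* Few field names are frequent, so paths of $s$ frequent names can be tabulated. A rare name occurs in few structs, so all possible operand types can be tried in parallel. Pointer doubling joins the pieces. See Appendix F.

**Corollary 3.** *Fix $\lambda\ge3$ and $\alpha\in[1,2)\setminus\{2-1/k:k\ge2\}$, and put $s=\lfloor1/(2-\alpha)\rfloor$. Consider random encoders with at most $L^\alpha$ positions and $h,d,1/\delta\le\log^\lambda L$ that are $\delta$-correct on each projection program with probability at least $2/3$. For some $c>0$, all large $L$ and $2\le H\le c\log L/\log\log L$, their least depth lies between*
$$\lfloor H/s\rfloor\quad\text{and}\quad H/s+\log H+O(1).$$

*Proof.* We have $\alpha<2-1/(s+1)$, and either $s=1$ or $\alpha>2-1/s$. Apply Theorem 1 to each outcome of the random encoder, and use Theorem 2 for the upper bound. ∎

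## 7 Conclusion

For noise-tolerant encoders with few heads and $H\le c\log L/\log\log L$, field access makes depth linear in $H$ necessary at every padding exponent below two, with an explicit slope. We have not proved this for exact averaging ($\delta=0$). Chen et al. (2024) show that polynomial size lower bounds for unrestricted encoders would imply new circuit lower bounds, which suggests that this case needs other methods.

## References

- N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
- K. Amano. $k$-Subgraph isomorphism on AC⁰ circuits. *Computational Complexity*, 2010.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention transformers. *TACL*, 2022.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
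- Y. Li, A. Razborov, B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM J. Comput.*, 2017.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- C. London, V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
- B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
- A. Svete, W. Merrill, R. Cotterell, A. Sabharwal. Revisiting padded transformer expressivity. arXiv:2605.30523, 2026.
- Y. Yao, Y. Du, D. Zhu, M. Hahn, A. Koller. Language models can learn implicit multi-hop reasoning, but only if they have lots of training data. 2025.
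- X. Zhai, R. Zhou, L. Zhang, S. S. Du. Transformers are efficient compilers, provably. arXiv:2410.14706, 2024.

## Appendix A: Neural Architectures

Appendices A–E assume the hypotheses of Theorem 1. By taking $C$ large, we may assume that $L$ is large and $H\le\log L$.

A *selector network* with $h'$ heads has *states* $x_i^\ell$. The state $x_i^0$ is the token at position $i$, and
$$x_i^{\ell+1}=(x_i^\ell,c_1,\dots,c_{h'}).$$
Call the $M$ pairs $(j,x_j^\ell)$ *present*. Then $c_a$ is the largest present pair under a total order on all position–state pairs. The order depends only on $\ell,a,i$ and $x_i^\ell$. The verdict at $i$ is a function of $i$ and $x_i^t$.

**Lemma 1.** *Suppose the encoder's expected fraction of $\delta$-correct verdicts is $\rho$. Then some selector network with the same $M$ and $t$, and with $h'=O(h\delta^{-2}\log(dL))$, has expected accuracy at least $\rho-1/L$.*

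*Proof.* Replace each head output by the mean of the values at $k$ sampled positions. For each layer, head, position and sample, draw independent standard Gumbel variables $\xi_1,\dots,\xi_M$. A softmax head samples the $j$ that maximizes score plus $\xi_j$. An average-hard head samples the score maximizer with the largest $\xi_j$. A unique-hard head keeps its choice.

Given the earlier layers, the samples are independent and follow the attention weights. By Hoeffding's inequality, a coordinate errs by more than $\delta$ times its spread with probability at most $2e^{-2k\delta^2}$. There are $thMd$ coordinates. So $k=O(\delta^{-2}\log(dL))$ gives a $\delta$-run with probability at least $1-1/L$.

Fix Gumbel variables that achieve at least the average accuracy. By induction on layers, every vector is now a function of the corresponding selector state, and every sample is a selection of the allowed form. ∎

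We fix this network and regard its states as functions of the table.

## Appendix B: Counting Critical Sets

A *$p$-restriction* leaves each Boolean variable free with probability $p$ and otherwise fixes it uniformly, independently across variables. We use the switching lemma (Håstad, 1986; O'Donnell, 2014, §4.4): after a $p$-restriction, a DNF of width $w$ has decision-tree depth at least $k$ with probability at most $(5pw)^k$.

We also use a simpler fact. After a $p$-restriction, a decision tree of depth $W$, with arbitrary outputs, has depth at least $k$ with probability at most $(2pW)^k$. Indeed, the path of a uniform assignment contains $k$ free variables with probability at most $(pW)^k$. If any path with $k$ free variables survives the restriction, that event has conditional probability at least $2^{-k}$.

Our *circuits* on tables have three kinds of gates. An input gate is a function of at most one cell. A combining gate is any function of at most $g$ gates. A maximum gate returns the largest value of any number of gates, under a fixed total order.

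**Lemma 2.** *Let $\psi$ have a circuit with $R$ gates and depth $\Delta$, on $n$ cells. Let $r\ge1$, $0<\beta<1$ and $w=\lceil\log(2Rn^r/\beta)\rceil$. With probability at least $1-\beta$ over a uniform table $X$, the number of critical $r$-sets for $\psi$ at $X$ is at most*
$$2\big(2^rw\,(1280gw^3)^\Delta\big)^rN^r.$$

*Proof.* Draw two independent uniform values for each cell $u$. A uniform bit $z_u$ designates one as $X_u$ and the other as $Y_u$. Given the pairs, every gate is a function of $z$. We restrict $z$ so that, level by level, all gates become decision trees of depth at most $w$.

Suppose the inputs of a gate are such trees. A combining gate then has depth at most $gw$. A maximum gate takes at most $R2^w\le4^w$ values, and each event "the maximum is at least $v$" is a DNF of width $w$. After a $1/(80w)$-restriction, all these events have depth below $w$, except with probability $4^w16^{-w}$. Binary search then computes the maximum in depth $2w^2$.

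In either case, a further $1/(16gw^2)$-restriction reduces the depth to $w$, except with probability $4^{-w}$. Altogether we have applied a $p$-restriction with $p=(1280gw^3)^{-\Delta}$. It fails with probability at most $2R4^{-w}\le\beta n^{-r}$.

At any point, a tree of depth $w$ has at most $(2^rw)^r$ critical sets of $r$ bit flips. To see this, let $D$ be critical and $D'\subsetneq D$. Some variable of $D\setminus D'$ is queried on one of the $2^{|D'|}$ paths obtained by flipping subsets of $D'$, since otherwise the output would not depend on $D\setminus D'$. So $D$ can be listed with at most $2^rw$ choices per element.

Let $Z(X)$ be the number to be bounded. Given $X$, a particular $r$-set consists of changes $u\leftarrow Y_u$ at free cells with probability $(p/N)^r$. At most $n^r$ sets have this form. Therefore
$$Z(X)(p/N)^r\le(2^rw)^r+n^r\Pr[\text{failure}\mid X].$$
By Markov's inequality, the last term exceeds $1$ with probability at most $\beta$. ∎

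## Appendix C: Planted Chains

### C.1 The Experiment

Let $0\le m\le b\le H$ with $b-m\le2s$. The experiment $\mathcal E(m,b)$ draws a uniform table $X$ and an independent uniform *plant* $P=(q,y_m,\dots,y_b)$, where $y_k\in[N]$.

Let $u_m$ be the level-$m$ cell on the chain of $q$ in $X$, and let $u_k=(k,y_{k-1},q(k))$ for $k>m$. The plant's changes are $\chi_k=(u_k\leftarrow y_k)$. For any table $Z$ and $T\subseteq[m,b]$, let $Z[P,T]$ be $Z$ with the changes $\chi_k$, $k\in T$, applied. The cell $u_m$ is always computed from $X$.

A set of levels is *critical* if its set of changes is. The *relevant set* of $\psi$ over $Z$ consists of the levels on which $T\mapsto\psi(Z[P,T])$ depends. It is critical at $Z$. When no table is named, we mean $X$.

A set of levels is:

- *rooted* if it contains $m$;
- *short* if it is an interval of at most $s$ levels, possibly empty;
- *cheap* if it is short or is a rooted interval.

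The plant is *$\ell$-calm over $Z$* if every layer-$\ell$ state has a short relevant set over $Z$.

For $m\le m'\le b'\le b$, apply $\chi_m,\dots,\chi_{m'-1}$ permanently and discard the changes after $b'$. This *derived experiment* is distributed as $\mathcal E(m',b')$, because each applied change writes a fresh uniform value into a cell determined by $q$ and the lower levels.

### C.2 Tame Tables and Parameters

Let $\Psi$ consist of all states and all functions
$$\Phi(Z)=\big(\text{whether $P$ is $\ell$-calm over }Z,\ \ x_i^{\ell+1}(Z[P,T])\big).$$
Here $i,\ell,T$ are fixed, and $P$ stands for a fixed tuple of changes at $2s+1$ consecutive levels.

Call $X$ *tame* if the following holds for every $\psi\in\Psi$, every $Z$ differing from $X$ in at most $2s+1$ cells, every set $D_0$ of at most $2s+1$ changes, and every $r\le2s+1$:

> At most $KN^r$ sets $D$ of $r$ further changes make $D_0\cup D$ critical for $\psi$ at $Z$.

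For some $K=(h'\log L)^{O_s(H)}$, a uniform table is tame with probability at least $1-1/L$. Indeed, such a $D$ is critical for $Z\mapsto(\psi(Z^E))_{E\subseteq D_0}$. This function has a circuit of depth $O(H)$ and size $L^{O_s(1)}$, with $g=O_s(h')$. A selection combines $x_i$ with each $x_j$ and takes a maximum, and testing calmness takes one more maximum. There are $L^{O_s(1)}$ triples $(\psi,D_0,r)$, and each table has $L^{O_s(1)}$ neighbors $Z$. Lemma 2 with $\beta=L^{-O_s(1)}$ and a union bound give the claim.

Put $\gamma=M/(NQ)$. Since $L=\Theta_s(HF^{s+1})$ and $\alpha(s+1)<2s+1$, there is $\varepsilon=\varepsilon(s,\alpha)>0$ with
$$1/N\le\gamma\le F^{-\varepsilon}.$$

Let $\Lambda=F^\eta$, and write $a\lesssim b$ for $a\le\Lambda^{O_s(1)}b$. The hidden exponents below depend only on $s$. We can therefore choose $\eta>0$ so that every quantity shown to be $\lesssim\gamma$ is at most $1/\Lambda$. We then choose $C$ so large that $h'$, $K$ and $H^2(s+2)^{2H}$ are at most $\Lambda$.

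### C.3 Only Cheap Sets Are Critical

Call $q$ *light* if at most $\Lambda$ queries use its cell $u_m$ in $X$. For $m=0$, all queries are light. For $m\ge1$, fewer than $N$ other queries have the value $q(m)$. Two chains at different cells move to the same type with probability $1/N$. So each of these queries shares the type of $q$ at level $m-1$ with probability at most $m/N$. By Markov's inequality, $q$ fails to be light with probability at most $H/\Lambda$.

The *view* $\pi_U(P)$ consists of the changes $(\chi_k)_{k\in U}$, together with $q$ if $U$ is rooted. Let $\nu$ be the number of maximal intervals of $U$ that do not contain $m$. Each of them reveals one value $y_{k-1}$ with $k-1\notin U$. Hence, for fixed $X$, every possible view has probability $N^{-|U|}/\kappa(U)$, where
$$\kappa(U)=\begin{cases}N^\nu Q&\text{if $U$ is rooted,}\\ N^\nu F^{\min(|U|,s+1)}&\text{otherwise.}\end{cases}$$

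A set that is not cheap is rooted with $\nu\ge1$, or has $\nu\ge2$, or is an unrooted interval of more than $s$ levels. In each case,
$$\kappa(U)\ge NQ.\tag{1}$$
For tame $X$, a state $\psi$, and $Z$ as in the definition of tameness, counting views gives
$$\Pr_P[q\text{ is light and $U$ is critical for $\psi$ at }Z]\le\Lambda K/\kappa(U).\tag{2}$$
By (1), (2) and a union bound over positions and sets, we obtain the following.

**Lemma 3.** *Fix a layer. Except with probability $O_s(H/\Lambda)$, the table is tame, the query is light, and every set of levels that is critical for a state of that layer is cheap.*

## Appendix D: Transformer One-Layer Proof

Consider $\mathcal E(m,m+2s)$, and renumber its levels $0,\dots,2s$.

**Lemma 4.** *Fix a tame $X$ and a layer $\ell<t$. With probability at most $1/\Lambda$ over $P$, all of the following hold: $q$ is light, $P$ is $\ell$-calm, and both $0$ and $2s$ are relevant to some one state of layer $\ell+1$.*

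Suppose otherwise. Let $G$ be the set of these plants, and for $P\in G$ let $i(P)$ be the position of such a state. Call a set of plants *large* if its probability is $\gtrsim1$. We will shrink $G$ a number of times depending only on $s$, keeping it large, and then show that $\Pr[G]\lesssim\gamma$.

### D.1 Witnesses

Let $A$ be the relevant set of $x^\ell_{i(P)}$. It is short. For $e\in\{0,2s\}\setminus A$, there are two sets of levels, differing only in $e$, that give $i(P)$ the same old state but different new states. So some head selects different pairs at the two sets, under the same order.

Let $c_e(P)$ be the larger pair, $j_e(P)$ its position, and $T_e$ the set at which it is selected. This pair is absent at the other set. The relevant set $I_e$ of $x^\ell_{j_e(P)}$ is therefore a short interval containing $e$.

By pigeonholing, we may assume that $A$, the head indices, $T_e$ and $I_e$ are the same throughout $G$.

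### D.2 Concentration and Growth

For $U\supseteq A$, divide $G$ into *classes* according to $(i(P),\pi_U(P))$. Call $(G,U)$ *concentrated* if $G$ is large and there are $\lesssim MN^{|U|}$ classes. We use four facts.

1. $(G,A)$ is concentrated, by tameness and lightness.
2. Concentration passes to large subsets of $G$.
3. If $(G,U)$ is concentrated, then $1\lesssim\Pr[G]\lesssim M/\kappa(U)$. By (1), $U$ is cheap.
4. If $(G,[0,k])$ is concentrated, so is $(G,[0,k'])$ for $k'\ge k$, since each view has $N^{k'-k}$ extensions.

Given $U$ and $e$, put $S=(T_e\cap I_e)\setminus U$. Draw a uniform plant $P'$ conditioned on $\pi_U(P')=\pi_U(P)$. We say that $P$ *watches $V$ from $U$* if
$$\Pr_{P'}\big[q'\text{ is light and the $V$-changes of $P'$ are critical for }x^\ell_{j_e(P)}\text{ at }X[P,S]\big]\ge\theta\,\kappa(U)/M.\tag{3}$$
The threshold $\theta\gtrsim1$ is fixed in each application and does not depend on $P$.

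**Lemma 5.** *Let $(G,U)$ be concentrated and $e\in\{0,2s\}\setminus U$. There is a set $V\not\subseteq U$, contained in a short interval, such that:*

*(i) $(G',U\cup V)$ is concentrated for some $G'\subseteq G$;*

*(ii) if $V\not\subseteq I_e$, then $V$ is an interval and all plants in some large subset of $G$ watch $V$ from $U$.*

*Proof.* We drop the subscript $e$. Discard the classes whose probability is below half the average. This keeps at least half of the probability of $G$. Each remaining class has probability $\gtrsim1/(MN^{|U|})$, and hence conditional probability $\gtrsim\kappa(U)/M$ given its view.

Draw $P$ uniformly from $G$ and $P'$ uniformly from the class of $P$. Since $A\subseteq U$, position $i$ has the same old state at $X[P,T]$ and $X[P',T]$. The chosen head thus uses the same order for both. By symmetry, $c(P)\ge c(P')$ with probability at least $1/2$.

Assume this event. Put $Y=X[P,S]$, and let $\Phi'\in\Psi$ be the function $\Phi$ associated with $P',T,i,\ell$. There are three cases.

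*(a) $\Phi'(Y)\ne\Phi'(X)$.* Then, for some nonempty $V\subseteq S$, the $V$-changes of $P$ are critical for $\Phi'$ at $X$.

*(b) $c(P)=c(P')$.* Then, for $V=I$, the $V$-changes of $P$ are critical for $x^\ell_{j(P')}$ at $X$.

*(c) Neither holds.* Then $P'$ is $\ell$-calm over $Y$. At $Y[P',T]$, the head uses the same order as before and selects $c(P')<c(P)$. So $c(P)$ is absent there. But it is present at
$$Y[P',T\cap U]=X[P,\,S\cup(T\cap U)],$$
because $S\cup(T\cap U)$ agrees with $T$ on $I$. Let $V$ be the relevant set of $x^\ell_{j(P)}$ over $Y$ for the plant $P'$. It is a short interval and is not contained in $U$.

In all cases $V\not\subseteq U$, and in (a) and (b) also $V\subseteq I$. Some fixed case and set $V$ occur with probability $\Omega_s(1)$.

For (a) or (b), fix in each class the $P'$ with the most partners $P$ giving this outcome. For (c), fix the $P$ with the most partners $P'$. Let $G'$ consist of these partners. It is large.

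Within a class, the $V$-changes of all members of $G'$ are critical for one function in $\Psi$, at one table within $2s+1$ cells of $X$. Their changes on $V\cap U$ coincide. Tameness leaves at most $KN^{|V\setminus U|}$ choices for the remaining changes. If $U\cup V$ is newly rooted, lightness leaves at most $\Lambda$ choices for the query. This proves (i).

If $V\not\subseteq I$, the case is (c). Then an $\Omega_s(1)$ fraction of the plants $P$ have an $\Omega_s(1)$ fraction of their class as partners. These plants satisfy (3), which proves (ii). ∎

### D.3 Proof of Lemma 4

**Step 1: reach the root.** Start with $U=A$. While $U$ is unrooted, do the following.

- Suppose $2s\in U$, so that $U\subseteq[s+1,2s]$. Apply Lemma 5 with $e=0$. A rooted $V$ would lie in $[0,s-1]$, and $U\cup V$ would not be cheap. So $V$ is unrooted. Pass to $(G',U\cup V)$.
- Suppose $2s\notin U$. Apply Lemma 5 with $e=2s$. If $V$ is unrooted, pass to $(G',U\cup V)$. If $V$ is rooted, then $V\not\subseteq I_{2s}$. In that case record $U_*=U$ and $V_*=V$, and shrink $G$ to plants that watch $V_*$ from $U_*$. Then apply Lemma 5 again and pass to the pair given by (i).

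The set $U$ grows in every round, so we end with a concentrated pair $(G,[0,k_0])$.

If $k_0\ge s$, the last round added a rooted subset of $[0,s-1]$ to $U_*$. In that case $U_*$ is a short unrooted interval containing $[s,k_0]$, and every plant in $G$ watches the rooted interval $V_*\subseteq[0,s-1]$ from $U_*$.

**Step 2: cover the levels $s,\dots,2s$.** From now on $e=2s$, $I=I_{2s}$ and $j(P)=j_{2s}(P)$. Set $a=\min I$, so $a\ge s+1$.

While $k=a-1$ is at least $\max(s,k_0+1)$, apply Lemma 5 to $(G,[0,k-1])$, which is concentrated by facts 2 and 4. Since $[0,k-1]\cup V$ is cheap, $k\in V$. Since $k\notin I$, part (ii) applies. Shrink $G$ to plants that watch $V$ from $[0,k-1]$. Call $V$ a *window*, and replace $a$ by $\min V$. The window is short and contains $k\ge s$, so it is unrooted.

If the process ends with $a\le s$, then $I$ and the windows cover $[s,2s]$. Otherwise $s<a\le k_0+1$. We then add $U_*$ as a last window, and again obtain a cover.

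**Step 3: count.** Fix $j$ and a view $\pi_I$ whose changes are critical for $x_j^\ell$ at $X$. There are at most $MKN^{|I|}$ choices. Each choice fixes the state and the table $X[P,S]$ in every condition (3) imposed above. Given a consistent query, the view has probability $N^{-|I|-1}$, and it concerns only the $y_l$ with $l\ge\min I-1$.

Consider a window $V$ watched from $[0,k-1]$. Drop the lightness requirement from (3), which only weakens the condition. It then depends only on $q|_V$ and $y_{\min V-1},\dots,y_{k-1}$. Let $\rho_V(\omega)$ be its probability given $q|_V=\omega$. Markov's inequality and tameness give
$$\sum_\omega\rho_V(\omega)\lesssim\frac MQ\sum_\omega\Pr\big[V\text{ is critical}\mid q|_V=\omega\big]\le\frac MQ\cdot\frac{KN^{|V|}}{N^{|V|+1}}\lesssim\gamma.$$

If $U_*$ is a window, its condition depends only on $q|_{U_*}$ and on values $y_l$ with $l\le s-1$, because $V_*\subseteq[0,s-1]$. Define $\rho_{U_*}$ in the same way. Markov's inequality and (2) give
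$$\sum_\omega\rho_{U_*}(\omega)\lesssim F^{|U_*|}\cdot\frac{M}{NF^{|U_*|}}\cdot\frac1Q=\gamma.$$

The view $\pi_I$ and these conditions involve disjoint sets of the $y_l$. In each round of Step 2, the new condition uses indices at most $a-2$, while all earlier ones use indices at least $a-1$. The window $U_*$ is added only when all other indices are at least $s$. The events are therefore independent given $q$.

Finally, $q$ is determined by its values on $I$ and the windows, since these cover $s+1$ levels. Summing over the queries consistent with $\pi_I$, with $W$ ranging over the windows, we get
$$\sum_q\prod_W\rho_W(q|_W)\le\prod_W\sum_\omega\rho_W(\omega)\lesssim1.$$
Hence
$$\Pr[G]\lesssim MKN^{|I|}\cdot N^{-|I|-1}\cdot\frac1Q\lesssim\gamma.$$
This contradicts the largeness of $G$. ∎

## Appendix E: Lower Bound Proof

**Lemma 6.** *In $\mathcal E(m,b)$ with $b-m>s$, suppose that $\psi$ has relevant set $[m,b]$. Suppose also that all its critical sets are cheap, both in this experiment and in the derived $\mathcal E(m+1,b)$. Then its relevant set in the latter is $[m+1,b]$.*

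*Proof.* Let $\psi_0$ and $\psi_1$ be the restrictions of $T\mapsto\psi(X[P,T])$ to $m\notin T$ and to $m\in T$. The relevant set of $\psi_0$ is critical and unrooted, hence short. So $\psi_0$ does not depend on both $m+1$ and $b$.

Suppose that $\psi_1$ does not depend on both either. Then one of $\psi_0,\psi_1$ depends on $b$ but not on $m+1$, and the other does not depend on $b$. The restriction of $\psi$ to $m+1\notin T$ therefore depends on both $m$ and $b$. Its relevant set is critical but is not an interval, a contradiction.

So the relevant set of $\psi_1$ contains $m+1$ and $b$. Being cheap, it is an interval. ∎

*Proof of Theorem 1.* Let $p(\ell,b)$ be the probability, in $\mathcal E(b-s,b)$, that some layer-$\ell$ state has relevant set $[b-s,b]$. Tokens depend on at most one cell, so $p(0,b)=0$. We claim that, for $2s\le b\le H$,
$$p(\ell+1,b)\le\sum_{b'=b-s}^{b}p(\ell,b')+O_s(H/\Lambda).\tag{4}$$

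Run $\mathcal E(b-2s,b)$. At a cost of $O_s(H/\Lambda)$, assume the conclusion of Lemma 3 for layers $\ell$ and $\ell+1$ in all derived experiments. Suppose the event defining $p(\ell+1,b)$ occurs in the derived $\mathcal E(b-s,b)$. In the full experiment, the same state has a cheap relevant set containing $[b-s,b]$, so this set is $[b-2s,b]$.

By Lemma 4, at a further cost of $1/\Lambda$, we may assume that the plant is not $\ell$-calm. Then some layer-$\ell$ state has relevant set $[b-2s,b']$ with $b'\ge b-s$. By repeated use of Lemma 6, its relevant set in the derived $\mathcal E(b'-s,b')$ is $[b'-s,b']$. This proves (4).

By induction, $p(\ell,b)=O_s((s+2)^\ell H/\Lambda)$ whenever $b\ge s(\ell+1)$. Since $t<\lfloor H/s\rfloor$, we have $H\ge s(t+1)$. Thus $p(t,H)=O_s(\Lambda^{-1/2})$.

Now run $\mathcal E(H-s,H)$, and let $\psi$ be the final state at the verdict position of $q$. Let $X_1$ be the table with all changes applied, and $X_0$ the table with all but $\chi_H$ applied. The pair $(X_1,q)$ is uniform. Its correct verdict is given by the parity of $y_H$, which is independent of $(X_0,q)$. So the network's accuracy is at most
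$$\tfrac12+\Pr[H\text{ is relevant to }\psi].$$

If $H$ is relevant, then either the event defining $p(t,H)$ occurs, or the relevant set $U$ has an unrooted maximal interval. For fixed tame $X$ and fixed $q$, each such $U$ is critical with probability at most $KN^{|U|}\cdot N^{-|U|-1}\lesssim\gamma$.

The accuracy is therefore at most $\frac12+O_s(\Lambda^{-1/2})$. Since $\Lambda=L^{\Omega(1)}$, Lemma 1 completes the proof. ∎

## Appendix F: Upper Bound Proof

A *lookup* retrieves the data of the leftmost position whose key equals a given bit string, or reports that there is none. One hard-attention head does this. Its score is the inner product of $\pm1$ encodings, and its value includes the key so that the match can be checked. Keys may contain position numbers.

Using lookups at fixed offsets and the nearest `struct` or `fn` to the left, $O(1)$ layers give each field declaration its owner, name and type. They also give each statement its field name and the start of its function. We prove (2) first.

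**Common names.** Let $R=\lceil L^{1-1/s}\rceil$. Wire $J=\lceil3L^{1/s}\ln L\rceil$ independent uniform indices from $[L]$ into $J$ positions, each of which reads the indicated token. Call a field name *common* if one of its declarations is sampled. A name with more than $R$ declarations is missed with probability at most $L^{-3}$. One lookup tells each statement whether its name is common.

**Shortcuts.** Allocate a position to each pair of a declaration and a sequence of at most $s-1$ samples. This takes $O(LJ^{s-1})$ positions. In $O(s)$ layers, such a position starts at the declaration's owner and follows first its field and then the sampled names. It stores the resulting type, or failure, under the key (owner, word of names). One lookup can now apply to any type a word of at most $s$ names, provided that all names after the first are common.

**Workers.** Cut each function into segments, starting a new one at its first statement and at every name that is not common. The first segment gets one worker, which holds the parameter type. For each later segment, we want a worker for every struct that declares the segment's first name.

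To obtain these, wire in $\lceil3\log L\rceil$ independent random maps from $[L]$ to $[2R]$. Allocate a position to each triple (statement, map, bucket). It looks up a declaration with that statement's name in that bucket, and takes the owner as its starting type. A name that is not common has at most $R$ declarations, unless the sampling failed. Each of them is then alone in its bucket with probability at least $1/2$ per map, so it is missed with probability at most $L^{-3}$.

This takes $O(LR\log L)$ positions. The total failure probability is at most $2L^{-2}\le1/L$.

**Evaluation.** All workers traverse their segments simultaneously, $s$ names per layer, while $s$ other heads fetch the next statements. This takes $\lceil H/s\rceil+O(1)$ layers.

A worker that meets a missing field or the last statement now has a verdict. Every other worker looks up a worker of the next segment whose starting type equals its own result. If there is none, that field is missing and the verdict is negative. The resulting pointer chains have length at most $H$, so $\lceil\log H\rceil$ layers of pointer doubling bring each verdict to the function's first worker. The last statement reads it from there.

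The random maps account for $O(\log L)$ heads and $O(\log^2L)$ bits. This proves (2).

For (1), take $s=1$ and treat every name as common. The declarations themselves are the shortcuts, and each function is a single segment. For (3), treat no name as common, and allocate a worker to every pair of a statement and a declaration. Every segment then has length one. Neither construction uses randomness. ∎
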